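# Majority Vote Under Attack: When Unequal Annotators Deserve Equal Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels are usually aggregated by Majority Vote (MV), although annotators differ in skill and the Bayes rule weights them by their log-odds. We show that the optimal rule changes in kind when an adversary may alter $k$ votes per task. For binary tasks, any better-than-random confusion matrices and any class distribution, an exactly optimal rule gives equal votes to a top tier of annotators. The size of the tier is governed by an explicit measure $\Delta$ of the spread in skill. If $\Delta\le 2k-1$, the tier is the whole crowd and no rule beats counting votes, even with knowledge of every confusion matrix. In this regime we obtain necessary and sufficient conditions for MV to be optimal. The bound $2k-1$ cannot be raised to $2k+2$.

For symmetric noise, large heterogeneous crowds show a phase transition. Below an explicit fraction of corrupted votes, MV is worse than the optimum by an exponential factor. In a nonempty window above that fraction, MV is exactly optimal for balanced classes. We also determine the optimal error up to a polynomial factor for any number of classes with uniform noise, and give an optimality certificate that needs no gold labels.

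## 1 INTRODUCTION

A labelling job sends each task to several workers and merges their answers. In the model of Dawid and Skene (1979), the best way to merge them is the oracle *maximum a posteriori* rule (oMAP), a vote weighted by log-odds (Nitzan and Paroush, 1982). Most practitioners use MV nonetheless.

Purificato et al. (2026) asked when this costs nothing. For binary tasks and identical annotators, they found the exact range of class distributions on which MV equals oMAP. They also treated small perturbations, and two groups with the same odds ratio. They left general noise models, including adversarial workers, open.

Against oMAP, the answer cannot extend much further. With symmetric noise and balanced classes, MV equals oMAP only if the weakest bare majority weighs at least as much as everyone else. Any fixed spread in skill violates this in a large crowd. However, oMAP relies on every vote following the model. A large weight helps against honest noise, but it also helps anyone who tampers with that vote. We therefore compare MV with an oracle that knows all the parameters and also knows that up to $k$ votes per task may have been altered. We answer three questions.

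- **RQ1:** *Can MV be exactly optimal for unequal annotators?* Yes. Once $2k$ exceeds the spread in skill by at least one, some threshold on the vote count is optimal among all rules (Theorem 3.1). This yields exact criteria for MV (Theorems 3.2 and 3.4). The condition on the spread is tight up to an additive constant (Proposition 3.3).
- **RQ2:** *Can this be certified without an oracle?* Under symmetric noise, yes. The number of unlabelled tasks needed is logarithmic in the size of the crowd (Theorem 3.5).
- **RQ3:** *What happens when there is less corruption?* Capping the log-odds weights is optimal up to a polynomial factor, for any number of classes with uniform noise (Theorems 3.6 and 3.9). This locates the transition between exponential loss and exact optimality of MV (Theorem 3.7).

## 2 RELATED WORK

The error of the weighted vote was bounded by Berend and Kontorovich (2014). Gao and Zhou (2013) gave an example in which MV withstands misspecification better than the Dawid–Skene estimator. Singer et al. (2026) gave conditions for MV to be consistent in heterogeneous crowds. These works do not establish exact optimality of MV.

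Our attack model is that of Mo et al. (2014). They reduce it to choosing two well-separated sets, construct the optimum when there are $2k+1$ sensors, and give an asymptotically optimal detector when few sensors are attacked. Other optimality results for voting under attack assume identical sensors (Vamvoudakis et al., 2014), experts with equal marginals (Guo and Kong, 2025), uniformly random votes (Heilman, 2020), or a worst-case criterion with no notion of skill (Paz et al., 2026). In those four settings the voters are interchangeable from the start. Here they are not, and their equal treatment is the conclusion.

Ren and Mo (2018) study heterogeneous sensors under attack. Delgosha et al. (2021) obtain asymptotically optimal classifiers for Gaussian mixtures under sparse attacks. Clipping likelihood ratios goes back to Huber (1965), and coupling lower bounds for adversarial risk appear in Bhagoji et al. (2019). Theorem 3.6 adapts these two ideas. Our main contribution is Theorem 3.1, which is exact at every crowd size.

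In combinatorial terms, we maximise a weighted sum of the measures of two cross-$(2k+1)$-intersecting families. The classical single-family results are due to Katona (1964) and Kleitman (1966). Filmus (2017) treats one family under a product measure with a common bias, and Wu and Feng (2026) treat unequal biases that are mostly small. Our biases are unequal, exceed $1/2$, and may differ between the two families. The proof uses Kleitman's compression, shifting (Frankl, 1987) and the lattice argument of Topkis (1978). Its main new ingredient is a coupling of Bernoulli vectors conditioned on their sums. A related domination problem was studied asymptotically by Broman et al. (2012).

## 3 GAP BETWEEN MV AND THE ROBUST ORACLE

**Notation.** Tasks are binary until Section 3.5. The true label $y$ has distribution $(\nu_0,\nu_1)$, whose smallest entry is $\nu_{\min}>0$. There are $H$ annotators. Annotator $i$ has noise transition matrix $T^i$, with $1/2<T^i_{cc}<1$. The honest votes $x\in\{0,1\}^H$ are independent given $y$. We write $P_c$ for their law given $y=c$, and $E$ for the number of wrong honest votes.

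The *reliability* of annotator $i$ and the *spread* of a set $S$ of annotators are

$$
\rho_i=\frac{T^i_{00}T^i_{11}}{(1-T^i_{00})(1-T^i_{11})},
\qquad
\Delta(S)=\sum_{i\in S}\frac{\sqrt{\rho_i}-\sqrt{\rho_S}}{\sqrt{\rho_i}+\sqrt{\rho_S}},
\quad\text{where }\rho_S=\min_{j\in S}\rho_j .
$$

We write $\Delta$ for the spread of the whole crowd. A set $S$ is a *top tier* if $\rho_j\ge\rho_i$ for all $j\in S$ and $i\notin S$.

**Problem statement.** An adversary sees $x$ and $y$, knows the aggregation rule $f$, and changes at most $k$ votes. With $d$ the Hamming distance, the error of a possibly randomised rule is

$$
\mathcal R_k(f)=\mathbb E_{x,y}\ \max_{z:\,d(z,x)\le k}\ \mathbb P\big(f(z)\ne y\big),
$$

where the inner probability is over the randomness of $f$. Let $\mathcal R_k^*$ be the minimum over all rules, including those that use $\nu$, $k$ and every $T^i$. A rule is *$k$-optimal* if it attains $\mathcal R_k^*$. For $k=0$ the minimum is attained by oMAP. From now on $k\ge1$.

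A *quota rule* outputs $1$ if and only if at least $q$ votes are $1$, for some $0\le q\le H+1$. For odd $H$, MV is the quota $(H+1)/2$.

**Theorem 3.1 (Equal votes for the top tier).** *Let $S$ be a top tier with $\Delta(S)\le 2k-1$. For every class distribution there is a deterministic, monotone, $k$-optimal rule that depends on the votes of $S$ only through their sum. In particular, if*

$$
\Delta\le 2k-1, \tag{1}
$$

*then a quota rule is $k$-optimal.*

One term of $\Delta(S)$ is zero and the others are below one. Hence the $2k$ most reliable annotators can always be treated alike, however different they are. Condition (1) involves neither the class distribution nor any annotator's bias towards one class.

The proof has three steps. We first make the optimal rule respect the order of the $\rho_i$. We then couple the honest votes under the two labels, conditioned on counts that differ by $2k$. The coupling shows that averaging over the top tier loses nothing. All proofs are in Appendix A.

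### 3.1 Optimality criterion for symmetric noise

Suppose annotator $i$ errs with probability $\varrho_i$ on both classes, and let $H$ be odd. Define

$$
w_i=\tfrac12\log\frac{1-\varrho_i}{\varrho_i},\qquad
h=\tfrac12\Big|\log\frac{\nu_0}{\nu_1}\Big|,\qquad
\Psi(u)=\sum_{i=1}^H\tanh(w_i-u).
$$

Then $\Delta=\Psi(\min_i w_i)$. With $t=(H-1)/2-k$, we have $\mathcal R_k(\mathrm{MV})=\mathbb P(E>t)$. For $t\ge0$, define the *effective noise*

$$
\varrho^{(k)}=\frac{\mathbb P(E=t+1)}{\mathbb P(E=t)+\mathbb P(E=t+1)} .
$$

**Theorem 3.2 (MV criterion, symmetric noise).**

*(a) Assume (1) and $\mathcal R_k(\mathrm{MV})\le\nu_{\min}/2$. Then*

$$
\text{MV is $k$-optimal}\quad\Longleftrightarrow\quad \varrho^{(k)}\le\nu_0\le1-\varrho^{(k)} . \tag{2}
$$

*The right side holds if the classes are balanced or if $\Psi(h)\ge2k+1$. It fails if $\Psi(h)\le2k-1$.*

*(b) With no further assumption, MV is $k$-optimal whenever*

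$$
\Psi(\min_i w_i)+1\ \le\ 2k\ \le\ \Psi(h)-2\sqrt{H(h+1)} . \tag{3}
$$

The error assumption in (a) says that MV makes at most half as many errors as the best constant rule. For identical annotators, $\varrho^{(0)}=\varrho$. Thus (2) has the form of the criterion $\varrho<\nu_0<1-\varrho$ of Purificato et al. (2026), with one effective noise level standing for the whole crowd.

**Proposition 3.3 (The spread condition is tight).** *If $\Delta\ge2k+2$ and $\mathcal R_k(\mathrm{MV})<\frac12\max_i\varrho_i$, then for some class distribution no quota rule is $k$-optimal.*

### 3.2 Optimality criterion for asymmetric noise

We return to general matrices $T^i$.

**Theorem 3.4 (MV criterion, asymmetric noise).** *Let $H$ be odd, let $t=(H-1)/2-k\ge0$, and assume (1). Then*

$$
\mathcal R_k^*=\min_{J\in\mathbb Z,\ |J|\le H}\ \big[\nu_1P_1(E>t+J)+\nu_0P_0(E>t-J)\big]. \tag{4}
$$

*MV is $k$-optimal if and only if*

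$$
\Lambda_1\le\frac{\nu_0}{\nu_1}\le\frac1{\Lambda_0},
\qquad\text{where}\quad
\Lambda_c=\max_{1\le J\le H}\frac{P_c(t<E\le t+J)}{P_{1-c}(t-J<E\le t)} . \tag{5}
$$

Both expressions can be evaluated with $O(H^2)$ arithmetic operations. For identical annotators and $k=0$, the terms with $J=1$ are the two endpoints in the two-parameter criterion of Purificato et al. (2026).

**Tasks of unequal difficulty.** Theorems 3.1 and 3.4 also hold for annotators who are correlated through task difficulty, as in a Rasch model. Given $y=c$, let an unobserved difficulty $D>0$ have any law, which may depend on $c$. Given $y$ and $D$, let the annotators err independently with odds $D(1-T^i_{cc})/T^i_{cc}$. We only require these odds to be at most one. The proofs cover this case.

### 3.3 Certification without gold labels

Assume symmetric noise and odd $H\ge3$. Suppose a pilot of $N$ independent, untampered tasks is available, with unknown labels. Put $\sigma_i=2x_i-1$. Let $\hat G_{ij}$ and $\hat\sigma_1$ be the empirical means of $\sigma_i\sigma_j$ and $\sigma_1$. For $\gamma\in(0,1)$, set $\epsilon=\sqrt{2\log(2H^2/\gamma)/N}$.

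We use the triplet estimates of Bonald and Combes (2017). For each $i$, pick two other annotators $j,l$ and define

$$
\tanh w_i^\pm=\sqrt{\frac{(\hat G_{ij}\pm\epsilon)(\hat G_{il}\pm\epsilon)}{\hat G_{jl}\mp\epsilon}},
\qquad
\tanh h^+=\frac{|\hat\sigma_1|+\epsilon}{\tanh w_1^-}.
$$

The test abstains if a correlation it uses is at most $\epsilon$, or if a right side is at least one. Otherwise it *accepts* when

$$
\sum_i\tanh\big(w_i^+-\min_jw_j^-\big)+1\ \le\ 2k\ \le\ \sum_i\tanh(w_i^--h^+)-2\sqrt{H(h^++1)} . \tag{6}
$$

**Theorem 3.5.** *If MV is not $k$-optimal, the test accepts with probability at most $\gamma$. Suppose instead that all $w_i$ lie in $[w_-,w_+]\subset(0,\infty)$ and both inequalities in (3) hold with slack $\eta H$, where $0<\eta\le1$. Then the test accepts with probability at least $1-\gamma$ once $N\ge K\eta^{-2}\log(2H/\gamma)$, where $K$ depends only on $w_-$ and $w_+$.*

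### 3.4 Beyond the spread condition

We keep symmetric noise and drop (1). Define

$$
M(w,v)=\frac{\cosh(w-v)}{\cosh w},\qquad \tau(w,v)=\tanh(w-v).
$$

The *capped vote* $f_\lambda$ gives annotator $i$ weight $\min(w_i,\lambda)$ and outputs a class of largest total weight.

**Theorem 3.6 (Capped log-odds).** *Suppose $2k<\sum_i\tau(w_i,0)$. Let $\lambda>0$ solve $\sum_i\tau(w_i,\lambda)_+=2k$, and put $\Phi=e^{2k\lambda}\prod_iM(w_i,\min(w_i,\lambda))$. Then*

$$
\frac{\nu_{\min}\,e^{-\lambda}}{(H+1)^2}\,\Phi\ \le\ \mathcal R_k^*\ \le\ \mathcal R_k(f_\lambda)\ \le\ \Phi .
$$

The cap falls as $k$ grows. It reaches the weakest annotator when $2k=\Delta$, and from then on the capped vote is MV.

**Large crowds.** Let $w_1,w_2,\dots$ lie in $[w_-,w_+]\subset(0,\infty)$. Suppose the empirical law of the first $H$ weights converges to a law $F$ that is not a point mass and whose support has minimum $w_-$. Put

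$$
\alpha_{\rm lo}=\tfrac12\int\tau(w,w_-)\,dF(w),\qquad
\alpha_{\rm hi}=\tfrac12\int\tau(w,0)\,dF(w).
$$

Then $0<\alpha_{\rm lo}<\alpha_{\rm hi}$. Altering a fraction $\alpha_{\rm hi}$ of the votes erases the typical honest margin.

**Theorem 3.7 (Phase transition).** *Fix $\nu$ and $\alpha$, and let $k=\lfloor\alpha H\rfloor$. There is $c>0$ such that the following hold for all large odd $H$.*

*(a) If $0<\alpha<\alpha_{\rm lo}$, then $\mathcal R_k(\mathrm{MV})\ge e^{cH}\,\mathcal R_k^*$.*

*(b) If $\alpha_{\rm lo}<\alpha<\alpha_{\rm hi}$, then $\mathcal R_k(\mathrm{MV})\le e^{-cH}$. Let $\lambda_\alpha\in(0,w_-)$ solve $\int\tau(w,\lambda_\alpha)\,dF=2\alpha$. MV is $k$-optimal if $h<\lambda_\alpha$, and is not if $h>\lambda_\alpha$. In particular, $\mathcal R_k(\mathrm{MV})=\mathcal R_k^*$ for balanced classes.*

**A budget for the whole dataset.** An adversary may instead choose which tasks to attack. Let $\bar{\mathcal R}_\beta(f)$ be the largest error it can cause by changing at most $\beta$ votes per task *on average*.

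**Corollary 3.8.** *Let the classes be balanced, let $H$ be odd, and put $k_0=\lceil(\Delta+1)/2\rceil$. If $\bar{\mathcal R}_\beta(\mathrm{MV})\le1/8$, then every deterministic rule $f$ satisfies*

$$
\bar{\mathcal R}_\beta(f)\ \ge\ \bar{\mathcal R}_\beta(\mathrm{MV})-\mathcal R_{k_0-1}(\mathrm{MV}).
$$

In a large crowd with $\beta=\varepsilon H$ and $\varepsilon\le 1$, we have $\varepsilon\le\bar{\mathcal R}_\beta(\mathrm{MV})\le\varepsilon/\alpha_{\rm hi}+o(1)$. The subtracted term is exponentially small. So for *every* fixed corruption rate $0<\varepsilon<\alpha_{\rm hi}/8$, however small, MV is optimal among deterministic rules up to a factor $1+e^{-\Omega(H)}$.

### 3.5 Many classes with uniform noise

Let there be $C\ge2$ classes. Annotator $i$ reports each wrong class with probability $\varrho_i/(C-1)$, where $0<\varrho_i<1-1/C$. MV outputs a most frequent class, with any tie-breaking. Define

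$$
w_i=\tfrac12\log\frac{(1-\varrho_i)(C-1)}{\varrho_i},\qquad
M(w,v)=\frac{2\cosh(w-v)+(C-2)e^{-w}}{2\cosh w+(C-2)e^{-w}},\qquad
\tau=-\partial_v\log M .
$$

For $C=2$ these agree with the earlier definitions.

**Theorem 3.9.** *Let $C\ge2$.*

*(a) Theorem 3.6 holds with upper bound $(C-1)\Phi$, and Theorem 3.7(a) holds as stated. For $\alpha_{\rm lo}<\alpha<\alpha_{\rm hi}$ and large $H$, the capped vote is MV.*

*(b) For any $H$, if $\nu$ is uniform and $\sum_i\tanh(w_i-\min_jw_j)\le2k-1$, then*

$$
\mathcal R_k(\mathrm{MV})\le2(C-1)\,\mathcal R_k^* .
$$

So for every number of classes, $\alpha_{\rm lo}$ is the point at which MV attains the optimal error exponent.

## 4 EXAMPLES

The numbers below are evaluations of the formulas above, for balanced binary tasks with symmetric noise.

**A small panel (RQ1).** Take eight annotators of accuracy $0.85$ and seven of accuracy $0.93$. The seven have total weight $9.05$ and the eight have total weight $6.94$. Hence MV is not optimal without corruption. The spread is $\Delta\approx2.81$, so (1) holds for $k\ge2$. The count $E$ has mean $1.69$ and variance below $1.48$, and Cantelli's inequality gives $\mathbb P(E\ge4)<1/4$. By Theorem 3.2(a), MV is exactly optimal for $k=2,3,4$.

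**Two large groups (RQ3).** For two groups of equal size with accuracies $p<p'$,

$$
\alpha_{\rm lo}=\frac{p'-p}{4(p+p'-2pp')},\qquad \alpha_{\rm hi}=\frac{p+p'-1}{2}.
$$

| Accuracies | MV exponentially suboptimal | MV exactly optimal |
|---|---|---|
| 0.6 and 0.7 | $\alpha<0.054$ | $0.055<\alpha<0.15$ |
| 0.7 and 0.8 | $\alpha<0.065$ | $0.066<\alpha<0.25$ |
| 0.8 and 0.9 | $\alpha<0.096$ | $0.097<\alpha<0.35$ |
| 0.6 and 0.9 | $\alpha<0.178$ | $0.179<\alpha<0.25$ |

## 5 DISCUSSION AND CONCLUSION

Without corruption, exact optimality of MV in a large crowd requires nearly equal annotators. With corruption, it holds on a region that does not shrink as the crowd grows. Under (1), knowing who cast each vote has no value, and the only remaining design choice is the quota. When (1) fails, an optimal rule still treats the top tier alike, so individual weights matter only below it.

**Limitations.** The adversary chooses its targets after seeing the honest votes. A fixed set of malicious workers is a weaker attack, and we do not claim that MV is optimal against it. The certificate needs an untampered pilot. When (1) fails, we determine the structure of an optimal rule and, for symmetric noise, its error up to a polynomial factor, but not the rule itself. For more than two classes, the guarantees are not exact.

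## A Proofs

### A.1 Sums of Bernoulli variables

Let $Z$ be a sum of $n$ independent Bernoulli variables with parameters in $(0,1)$, and let $\mu=\mathbb EZ$. We use three classical facts.

- **(F1)** The law of $Z$ is strictly log-concave, by Newton's inequalities.
- **(F2)** Every mode of $Z$ differs from $\mu$ by less than one (Darroch, 1964). Hence, for an integer $0\le u<n$, we have $\mathbb P(Z=u+1)<\mathbb P(Z=u)$ if $\mu\le u$. The reverse strict inequality holds if $\mu\ge u+1$.
- **(F3)** $\mathbb P(Z\ge\lfloor\mu\rfloor)\ge1/2$ (Jogdeo and Samuels, 1968).

### A.2 Proof of Theorem 3.1

Write $[n]=\{1,\dots,n\}$. Identify a vote vector with the set $x\subseteq[H]$ of annotators voting $1$, and write $x+i$ for $x\cup\{i\}$. Put $a_i=T^i_{11}/(1-T^i_{11})$ and $b_i=(1-T^i_{00})/T^i_{00}$, so that $\rho_i=a_i/b_i$. We use only two properties of the model.

- **(P1)** $P_1(x+i)\ge P_1(x)$ and $P_0(x+i)\le P_0(x)$.
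- **(P2)** $P_1(x)=g_1(|x|)\prod_{i\in x}a_i$ and $P_0(x)=g_0(|x|)\prod_{i\in x}b_i$, for positive functions $g_0,g_1$.

Both hold for independent votes. In the difficulty model they hold given $D$, and averaging over $D$ preserves them.

Call a pair $(\mathcal A,\mathcal B)$ of set families *separated* if $d(x,x')>2k$ for all $x\in\mathcal A$ and $x'\in\mathcal B$. Its *value* is $V=\nu_1P_1(\mathcal A)+\nu_0P_0(\mathcal B)$. A separated pair of largest value is *optimal*. The first lemma is the reduction of Mo et al. (2014).

**Lemma A.1.** *An optimal pair has value $1-\mathcal R_k^*$. For such a pair, the rule that outputs $1$ exactly within distance $k$ of $\mathcal A$ is $k$-optimal.*

*Proof.* Suppose a rule outputs $1$ with probability $\phi(z)$. Its error is the average over $u\in(0,1)$ of the errors of the rules $\mathbb 1[\phi>u]$. So deterministic rules suffice.

For a deterministic $f$, let $\mathcal A$ and $\mathcal B$ consist of the points whose whole $k$-ball is mapped to $1$ and to $0$, respectively. This pair is separated and has value $1-\mathcal R_k(f)$. Conversely, for any separated pair, the stated rule outputs $1$ on the $k$-balls around $\mathcal A$ and $0$ on those around $\mathcal B$. ∎

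Call a pair *monotone* if $\mathcal A$ is closed under supersets and $\mathcal B$ under subsets.

**Lemma A.2.** *Some optimal pair is monotone and has the following property. Whenever $i\ne j$, $\rho_i\le\rho_j$ and $r\subseteq[H]\setminus\{i,j\}$,*

$$
r+i\in\mathcal A\ \Rightarrow\ r+j\in\mathcal A,
\qquad
r+j\in\mathcal B\ \Rightarrow\ r+i\in\mathcal B. \tag{7}
$$

*Proof.* **Monotonicity.** Take an optimal pair and a coordinate $i$. Replace each $x\in\mathcal A$ by $x+i$, unless that set is already in $\mathcal A$. Replace each $x'\in\mathcal B$ by $x'\setminus\{i\}$, unless that set is already in $\mathcal B$. By (P1), the value does not decrease.

To check separation, take $x$ and $x'$ in the new families. If $i\notin x$, then both $x$ and $x+i$ were in the old $\mathcal A$. So $x$ and $x'$ differ in more than $2k$ coordinates other than $i$. The case $i\in x'$ is symmetric. In the remaining case they differ at $i$, so they are at least as far apart as the sets they came from.

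Every nontrivial such step increases $\sum_{x\in\mathcal A}|x|-\sum_{x'\in\mathcal B}|x'|$. The process therefore ends at a monotone optimal pair.

**Ordering.** Among monotone optimal pairs, choose one that maximises $|\mathcal A|-|\mathcal B|$. Encode a pair by the Boolean variables $[x\in\mathcal A]$ and $[x\notin\mathcal B]$. The pair is monotone and separated exactly when, for all $x'\subseteq x$,

$$
[x'\in\mathcal A]\Rightarrow[x\in\mathcal A],\qquad
[x'\notin\mathcal B]\Rightarrow[x\notin\mathcal B],\qquad
[x\in\mathcal A]\Rightarrow[x'\notin\mathcal B]\ \text{ if }|x\setminus x'|\le2k .
$$

Nested sets suffice in the last condition, because $x'\in\mathcal B$ implies $x\cap x'\in\mathcal B$.

Fix $i\neq j$ with $\rho_i\le\rho_j$. Let *block $i$* be the variables of the sets $r+i$, and *block $j$* those of the sets $r+j$, where $r\subseteq[H]\setminus\{i,j\}$. No implication links the two blocks, since their sets are never nested. Exchanging $i$ and $j$ preserves the system and fixes all other variables.

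With the other variables held fixed, the two blocks therefore range independently over the same set of feasible assignments. That set is closed under coordinatewise AND and OR, because it is defined by implications.

Let $\mathcal D$ be the family of $r$ that violate the first implication in (7), and $\mathcal D'$ the family that violate the second. Put

$$
p=\nu_1\sum_{r\in\mathcal D}g_1(|r|+1)\prod_{l\in r}a_l,\qquad
p'=\nu_0\sum_{r\in\mathcal D'}g_0(|r|+1)\prod_{l\in r}b_l .
$$

Replacing block $i$ by the AND of the two blocks changes $V$ by $-a_ip+b_ip'$. By optimality, $p'\le\rho_ip$.

Replacing block $j$ by their OR instead changes $V$ by $a_jp-b_jp'=b_j(\rho_jp-p')\ge0$. So this second pair is also optimal. It increases $|\mathcal A|-|\mathcal B|$ by $|\mathcal D|+|\mathcal D'|$, and hence both families are empty. ∎

For $a\in(0,\infty)^n$, let $\mu_{a,s}$ be the law on $s$-subsets $X\subseteq[n]$ proportional to $\prod_{i\in X}a_i$. Part (a) of the next lemma is a case of Efron's (1965) theorem. Part (b) is the key step.

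**Lemma A.3.**

*(a) For $0\le s<n$, the laws $\mu_{a,s}$ and $\mu_{a,s+1}$ can be coupled so that the first set is contained in the second.*

*(b) Let $a,b\in(0,\infty)^n$ have nondecreasing ratios $\rho_i=a_i/b_i$, with spread $\Delta([n])$. Suppose $0\le s'<s\le n$ and $s-s'\ge\Delta([n])+1$. Then $X\sim\mu_{a,s}$ and $X'\sim\mu_{b,s'}$ can be coupled so that*

$$
|X\cap[\ell]|\ \ge\ |X'\cap[\ell]|\qquad\text{for all }\ell .
$$

*Proof.* Reveal the coordinates in the order $1,\dots,n$, using one common uniform variable at each step. Suppose a set with weights $a$ still needs $r$ elements from $\{\ell,\dots,n\}$, where $1\le r\le n-\ell$. Then it takes $\ell$ with odds

$$
a_\ell\,\frac{e_{r-1}(a_{\ell+1},\dots,a_n)}{e_r(a_{\ell+1},\dots,a_n)}, \tag{8}
$$

where $e_r$ is the elementary symmetric polynomial. It cannot take $\ell$ if $r=0$, and it must if $r=n-\ell+1$.

(a) By (F1), these odds increase with $r$. So the first disagreement adds an element to the larger set. After that the two conditional laws are equal, and the remaining choices agree.

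(b) The difference between the two counts changes by at most one per step. It suffices to show that, when the counts on $[\ell-1]$ are equal, $X$ is at least as likely as $X'$ to take $\ell$.

In that situation the remaining needs satisfy $r-r'=s-s'$. The claim is trivial if $r'=0$ or $r=n-\ell+1$. Otherwise write the two odds (8) as $za_\ell$ and $z'b_\ell$.

Let $Z$ and $Z'$ be sums of independent Bernoulli variables indexed by $i>\ell$, with odds $za_i$ and $z'b_i$. By the definitions of $z$ and $z'$,

$$
\mathbb P(Z=r-1)=\mathbb P(Z=r),\qquad \mathbb P(Z'=r'-1)=\mathbb P(Z'=r').
$$

By (F2), $\mathbb EZ>r-1$ and $\mathbb EZ'<r'$. Hence

$$
\mathbb EZ-\mathbb EZ'>s-s'-1\ge\Delta([n]). \tag{9}
$$

Suppose that $za_\ell<z'b_\ell$. Then for every $i>\ell$,

$$
\frac{za_i}{z'b_i}<\frac{\rho_i}{\rho_\ell}\le\frac{\rho_i}{\rho_1}.
$$

For $L\ge1$ and $u>0$, the AM–GM inequality gives

$$
\frac{Lu}{1+Lu}-\frac{u}{1+u}=\frac{L-1}{1+L+Lu+1/u}\le\frac{\sqrt L-1}{\sqrt L+1}.
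$$

Apply this with $u=z'b_i$ and $L=\rho_i/\rho_1$, and sum over $i>\ell$. We get $\mathbb EZ-\mathbb EZ'\le\Delta([n])$, contradicting (9). ∎

*Proof of Theorem 3.1.* If $H\le2k$, one family of every separated pair is empty, so a constant rule is optimal. Otherwise we may assume $n=|S|\ge2k$. Indeed, a smaller tier can be enlarged to one of size $2k$, whose spread is below $2k-1$. Label $S$ as $[n]$, in nondecreasing order of reliability.

Take the pair from Lemma A.2. For $\omega\subseteq[H]\setminus S$ and $0\le s\le n$, define

$$
A(\omega,s)=\mu_{a,s}\{X:\omega\cup X\in\mathcal A\},\qquad
B(\omega,s)=\mu_{b,s}\{X:\omega\cup X\in\mathcal B\}.
$$

By (P2), these are the conditional probabilities of $\mathcal A$ under $P_1$ and of $\mathcal B$ under $P_0$, given $x\setminus S=\omega$ and $|x\cap S|=s$. They have three properties.

**(i)** $A$ is nondecreasing and $B$ is nonincreasing in both arguments. This follows from monotonicity and Lemma A.3(a).

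**(ii)** For $i\notin S\cup\omega$ and $s<n$,

$$
A(\omega+i,s)\le A(\omega,s+1),\qquad B(\omega,s+1)\le B(\omega+i,s).
$$

To see this, couple the two sizes as $X$ and $X+j$ by Lemma A.3(a). Since $S$ is a top tier, $\rho_i\le\rho_j$, and (7) applies.

**(iii)** For $0\le s\le n-2k$, we have $A(\omega,s+2k)+B(\omega,s)\le1$.

To see this, couple $X\sim\mu_{a,s+2k}$ and $X'\sim\mu_{b,s}$ by Lemma A.3(b). For each $l\le s$, the $l$-th smallest element of $X$ is at most the $l$-th smallest element of $X'$. Let $X''$ consist of the $s$ smallest elements of $X$. We can turn $X'$ into $X''$ by moving its elements downwards, one at a time in increasing order. By (7), $\omega\cup X'\in\mathcal B$ implies $\omega\cup X''\in\mathcal B$. Since $d(X,X'')=2k$, this implies $\omega\cup X\notin\mathcal A$, which proves (iii).

We next show that

$$
d(\omega,\omega')+|s-s'|\le2k\quad\Longrightarrow\quad A(\omega,s)+B(\omega',s')\le1. \tag{10}
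$$

Each of the following replacements preserves the hypothesis and does not decrease the sum.

1. By (i), replace $\omega'$ with $\omega\cap\omega'$ and $s$ with $\max(s,s')$.
2. While there is some $i\in\omega\setminus\omega'$, we have $s-s'<2k\le n$. So $s<n$ or $s'>0$. By (ii), replace $(\omega,s)$ with $(\omega\setminus\{i\},s+1)$ in the first case. Otherwise replace $(\omega',s')$ with $(\omega'+i,s'-1)$.
3. Once $\omega=\omega'$, use (i) to raise $s$ or lower $s'$ until $s-s'=2k$. This is possible because $n\ge2k$.

Now (iii) gives (10).

Finally, view $A$ and $B$ as functions of $x$. For $u\in(0,1)$, put

$$
\mathcal A_u=\{x:A(x)>u\},\qquad \mathcal B_u=\{x:B(x)\ge1-u\}.
$$

Two vote vectors with summaries $(\omega,s)$ and $(\omega',s')$ are at distance at least $d(\omega,\omega')+|s-s'|$. So by (10), each pair $(\mathcal A_u,\mathcal B_u)$ is separated.

The average value of these pairs over $u$ is $\nu_1P_1(\mathcal A)+\nu_0P_0(\mathcal B)$. Hence one of them is optimal. Its family $\mathcal A_u$ is closed under supersets and under permutations of $S$. The rule from Lemma A.1 is therefore monotone and depends on $S$ only through its vote count. If $S=[H]$, such a rule is a quota rule. ∎

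### A.3 Proofs of Theorems 3.2 and 3.4 and Proposition 3.3

*Proof of Theorem 3.4.* A quota $q$ with $k<q\le H-k$ has error

$$
\nu_1P_1(E>H-k-q)+\nu_0P_0(E>q-k-1). \tag{11}
$$

For $q=(H+1)/2-J$, this is the bracket in (4), with $|J|\le t$. Under any other quota the adversary can always defeat one of the two labels, so the rule is no better than a constant rule.

The brackets at $J=\pm H$ are the errors of the two constant rules. Each bracket with $t<|J|<H$ is at least one of these two. So the right side of (4) is the least error of a quota rule, whether or not (1) holds.

MV corresponds to $J=0$. It is a best quota rule exactly when, for $c\in\{0,1\}$ and $1\le J\le H$,

$$
\nu_cP_c(t<E\le t+J)\le\nu_{1-c}P_{1-c}(t-J<E\le t). \tag{12}
$$

This is (5). Theorem 3.1 completes the proof. ∎

*Proof of Theorem 3.2.* (a) Write $p(u)=\mathbb P(E=u)$, $\mu=\mathbb E[E]$, $R=\mathbb P(E>t)$ and $\kappa=\nu_{\min}/(1-\nu_{\min})=e^{-2h}$. Since $R<1$, we have $t\ge0$. Condition (12) becomes

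$$
\mathbb P(t<E\le t+J)\le\kappa\,\mathbb P(t-J<E\le t)\qquad\text{for all }J\ge1. \tag{13}
$$

The case $J=1$ reads $p(t+1)\le\kappa p(t)$, which is the right side of (2). Assume it holds. By (F1), $p(t+j)\le\kappa p(t)$ for all $j\ge1$. We check (13) in two cases.

- If $t-J+1\ge\mu$, then (F2) gives $p(u)\ge p(t)$ for $t-J<u\le t$. So (13) holds term by term.
- Otherwise $t-J<\lfloor\mu\rfloor$. By (F3), $\mathbb P(t-J<E\le t)\ge1/2-R\ge(1-\nu_{\min})/2$. The right side of (13) is then at least $\nu_{\min}/2\ge R$.

So whenever $R\le\nu_{\min}/2$, the right side of (2) holds exactly when MV is a best quota rule. Theorem 3.1 now gives (2).

For balanced classes, $\kappa=1$ and $R\le1/4$. If $\mu\le t$, then (F2) gives $p(t+1)<p(t)$. If $\mu>t$, then (F3) gives $p(t)\ge1/2-R\ge R\ge p(t+1)$.

For the last two claims, divide every annotator's error odds by $\kappa$. The new error count has law proportional to $\kappa^{-u}p(u)$ and mean $(H-\Psi(h))/2$. This mean is at most $t$ if $\Psi(h)\ge2k+1$, and at least $t+1$ if $\Psi(h)\le2k-1$. Apply (F2) at $u=t$.

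(b) The margin $H-2E$ is a sum of independent signs with mean $\Psi(0)\ge\Psi(h)$. Under (3), Hoeffding's inequality gives

$$
R\le\exp\!\Big(-\frac{(\Psi(0)-2k)^2}{2H}\Big)\le e^{-2h-2}\le\frac{\nu_{\min}}2 .
$$

Also (1) holds and $\Psi(h)\ge2k+1$, so part (a) applies. ∎

*Proof of Proposition 3.3.* Let annotator $1$ be the least reliable, with error odds $b_1$. Let $E'$ count the errors of the others, and let $p'$ be its law.

Divide the error odds of these $H-1$ annotators by $b_1$. The mean number of errors becomes $(H-1-\Delta)/2\le t-1$. This mean is positive, so $t\ge2$. By (F2),

$$
p'(t)<b_1p'(t-1),\qquad p'(t+1)<b_1p'(t).
$$

Since $p(u)=(1-\varrho_1)p'(u)+\varrho_1p'(u-1)$, we get $p(t+1)<b_1p(t)$. Equivalently, $\varrho^{(k)}<\varrho_1$.

Choose $\nu_0$ with $\max(\varrho^{(k)},2R)\le\nu_0<\varrho_1$. By the preceding proof, MV is a best quota rule. Let $g$ ignore annotator $1$ and output $1$ when at least half of the others vote $1$. Then

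$$
\mathcal R_k(g)=\mathbb P(E'>t)+\nu_0\,p'(t)\ <\ \mathbb P(E'>t)+\varrho_1\,p'(t)=\mathcal R_k(\mathrm{MV}).
$$

So $g$ beats every quota rule. ∎

### A.4 Proof of Theorem 3.5

For $i\ne j$ we have $\mathbb E\sigma_i\sigma_j=\tanh w_i\tanh w_j$. Also $|\mathbb E\sigma_1|=\tanh h\tanh w_1$. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ all the empirical means are within $\epsilon$ of their expectations. We work on this event.

If the test does not abstain, then $w_i^-\le w_i\le w_i^+$ and $h\le h^+$. So (6) implies (3), and MV is $k$-optimal by Theorem 3.2(b). This proves the first claim.

For the second, (3) forces $h<\min_iw_i\le w_+$. All true correlations are at least $\tanh^2w_-$, and all true arguments of $\operatorname{artanh}$ are at most $\tanh w_+<1$. Hence there are $\epsilon_0,K'>0$, depending only on $w_\pm$, with the following property. If $\epsilon\le\epsilon_0$, the test does not abstain, and $w_i^\pm$ and $h^+$ are within $K'\epsilon$ of the true values.

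Each outer expression in (6) is then within $3K'\epsilon H$ of its counterpart in (3). So the test accepts when $\epsilon\le\min(\epsilon_0,\eta/(3K'))$, which gives the stated bound on $N$. ∎

### A.5 Proofs of Theorems 3.6, 3.7 and 3.9

We treat all $C\ge2$ together. Fix two classes, named $1$ and $0$. Let $\xi_i(x)$ be $+1$ if $x_i=1$, $-1$ if $x_i=0$, and $0$ otherwise. Under $P_1$ these values have probabilities proportional to $e^{w_i}$, $e^{-w_i}$ and $(C-2)e^{-w_i}$. Thus, under $P_1$,

$$
\mathbb E\,e^{-v\xi_i}=M(w_i,v),\qquad
\tau(w,v)=\frac{2\sinh(w-v)}{2\cosh(w-v)+(C-2)e^{-w}} .
$$

The function $\log M(w,\cdot)$ is strictly convex, with its minimum at $v=w$. In particular $\tau(w,\cdot)$ is strictly decreasing, and the cap in Theorem 3.6 exists and is unique.

**Upper bound for the capped vote.** Take any $\lambda>0$, and put $v_i=\min(w_i,\lambda)$ and $W(x)=\sum_iv_i\xi_i(x)$. One altered vote changes $W$ by at most $2\lambda$. So class $0$ can tie or beat the true class $1$ only if $W\le2k\lambda$. Markov's inequality and a union bound over the rival classes give

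$$
\mathcal R_k(f_\lambda)\le(C-1)\,e^{2k\lambda}\prod_iM(w_i,v_i). \tag{14}
$$

**Lower bound for all rules.** Take $\lambda$ as in Theorem 3.6. Put $Q=\prod_iM(w_i,v_i)$ and define the product laws

$$
\tilde P_1=P_1e^{-W}/Q,\qquad \tilde P_0=P_0e^{W}/Q .
$$

Their $i$-th marginals differ only by exchanging classes $0$ and $1$. Under $\tilde P_1$, the mass of class $1$ exceeds that of class $0$ by $\tau_i=\tau(w_i,\lambda)_+$.

Couple $X\sim\tilde P_1$ and $X'\sim\tilde P_0$ independently across coordinates. With probability $\tau_i$, put $i$ in a set $I$ and set $(X_i,X_i')=(1,0)$. Otherwise draw $X_i=X_i'$ from the remaining mass, which treats $0$ and $1$ equally. Let $Y=\sum_{i\notin I}v_i\xi_i(X)$.

Every $i\in I$ has $v_i=\lambda$. So on the event $|I|=2k$,

$$
W(X)=2k\lambda+Y,\qquad -W(X')=2k\lambda-Y .
$$

On this event some $z$ lies within distance $k$ of both $X$ and $X'$. The worst-case errors of any rule at $(X,y=1)$ and at $(X',y=0)$ therefore sum to at least one. Changing measure back,

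$$
\mathcal R_k^*\ge\nu_{\min}\,\Phi\ \mathbb E\big[\mathbb 1[|I|=2k]\,e^{-|Y|}\big].
$$

The count $|I|$ has mean $2k$. By (F2), applied to the indices with $\tau_i>0$, its mode is $2k$. Hence $\mathbb P(|I|=2k)\ge1/(H+1)$.

Given $I$, the terms of $Y$ are independent, symmetric and bounded by $\lambda$. Reversing their signs one at a time moves $Y$ to $-Y$ in steps of size at most $2\lambda$. So one of the at most $H+1$ sums along the way lies in $[-\lambda,\lambda]$. Each has the law of $Y$, so $\mathbb P(|Y|\le\lambda\mid I)\ge1/(H+1)$. This proves Theorem 3.6 and its multiclass form.

**Below the transition.** Let $0<\alpha<\alpha_{\rm lo}$. Choose $u>w_-$ with $\int\tau(w,u)\,dF=2\alpha$. Under label $1$, the adversary defeats MV whenever $\sum_i\xi_i<2k$. It does so by moving $k$ votes, or all of them if there are fewer, from class $1$ to class $0$. The other labels are symmetric.

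The limiting log-moment generating function $v\mapsto\int\log M(w,v)\,dF$ is finite, smooth and strictly convex on $\mathbb R$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives

$$
\liminf_{H}\frac1H\log\mathcal R_k(\mathrm{MV})\ \ge\ 2\alpha u+\int\log M(w,u)\,dF .
$$

Applying (14) with cap $u$ and subtracting,

$$
\liminf_H\frac1H\log\frac{\mathcal R_k(\mathrm{MV})}{\mathcal R_k^*}\ \ge\ \int_{w<u}\log\frac{M(w,u)}{M(w,w)}\,dF .
$$

The integrand is positive and $F([w_-,u))>0$. This proves Theorem 3.7(a) for all $C$.

**Above the transition.** Let $\alpha_{\rm lo}<\alpha<\alpha_{\rm hi}$. For large $H$,

$$
\sum_i\tau(w_i,w_-)<2k<\sum_i\tau(w_i,0),
$$

and both gaps are linear in $H$. The first inequality puts the cap below $w_-$, so the capped vote is MV. This completes Theorem 3.9(a). The second inequality and Hoeffding's inequality give $\mathcal R_k(\mathrm{MV})\le e^{-cH}$.

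For $C=2$, the hypotheses of Theorem 3.2(a) now hold for large $H$, because $\Delta\le\Psi(w_-)$. The ratio $\Psi(h)/H$ converges to $\int\tanh(w-h)\,dF$. This limit exceeds $2\alpha$ if $h<\lambda_\alpha$, and is below $2\alpha$ if $h>\lambda_\alpha$. Theorem 3.7(b) follows.

**Proof of Theorem 3.9(b).** Let $\pi=P_1(\sum_i\xi_i\le2k)$. A union bound gives $\mathcal R_k(\mathrm{MV})\le(C-1)\pi$. It suffices to show that, for every rule, the errors under labels $0$ and $1$ sum to at least $\pi$. Averaging over all pairs of classes then gives $\mathcal R_k^*\ge\pi/2$.

Condition on the set $U$ of annotators who vote in $\{0,1\}$, and on the votes of all the others. This information has the same law under both labels. Restrict the adversary to exchanging $0$ and $1$ inside $U$, and replace any output outside $\{0,1\}$ by $0$. Neither change increases the errors.

What remains is a balanced binary problem with $n=|U|$ annotators, weights $w_i$, and spread at most $2k-1$. By Theorem 3.1, a quota rule minimises the sum of its two errors. By (11), that sum is either at least one, or equal to $\mathbb P(E>u)+\mathbb P(E>u')$ with $u+u'=n-2k-1$. In both cases it is at least $\mathbb P(n-2E\le2k)$. Averaging over the conditioning gives $\pi$. ∎

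### A.6 Proof of Corollary 3.8

For a deterministic rule $f$, let $L(x,y)\in\{0,1,\dots,\infty\}$ be the least number of changes that makes $f$ wrong. Then $\mathbb P(L\le j)=\mathcal R_j(f)$.

The cheapest way to cause error $r$ is to attack a set of probability $r$ on which $L$ is smallest, randomising among ties. Summing the tail probabilities of $L$ on that set, the expected cost is

$$
\operatorname{cost}(f,r)=\sum_{j\ge0}\big(r-\mathcal R_j(f)\big)_+ .
$$

Let $r=\bar{\mathcal R}_\beta(\mathrm{MV})$ and $r'=r-\mathcal R_{k_0-1}(\mathrm{MV})$. We may assume $r'>0$. We compare $\operatorname{cost}(f,r')$ with $\operatorname{cost}(\mathrm{MV},r)$ term by term.

- If $j<k_0$, then $(r'-\mathcal R_j(f))_+\le r'\le r-\mathcal R_j(\mathrm{MV})$.
- If $j\ge k_0$ and $\mathcal R_j(\mathrm{MV})\le1/4$, then $\mathcal R_j(f)\ge\mathcal R_j(\mathrm{MV})$ by Theorem 3.2(a).
- If $j\ge k_0$ and $\mathcal R_j(\mathrm{MV})>1/4$, then $\mathcal R_j(f)>1/8\ge r'$ by Theorem 3.9(b). The term for $f$ is zero.

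Therefore $\operatorname{cost}(f,r')\le\operatorname{cost}(\mathrm{MV},r)\le\beta$, and so $\bar{\mathcal R}_\beta(f)\ge r'$. ∎
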